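# With repeated variable sets, one generalization of the semi-graphoid rule contains every multiinformation rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many rules of probabilistic independence are proved by showing that the multiinformation terms of their two sides cancel. Bolt found two infinite families of such *multiinformation rules* that generalize the semi-graphoid rule, and asked whether the number of generalized rules that this method can find is limited. In this paper the question is answered for the setting in which the sets substituted into a rule may be empty, overlap or recur, provided that every resulting statement is trivial or reduces to a disjoint triplet. One generalized rule then suffices: an explicit third generalization of the semi-graphoid rule has every multiinformation rule as an instance. Furthermore, the width of a rule is introduced, which is the number of terms that must be kept while the cancellation is carried out. For multiinformation rules to derive all implications that the method can prove on $N$ variables, width $\Theta(2^N/N)$ is necessary and sufficient. The rules in Bolt's paper have width $O(N)$ and miss some of these implications for every $N\ge 15$, even with repeated sets.

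*Keywords:* Probabilistic independence; Semi-graphoid rules; Multiinformation; Structural implication

## 1. Introduction

Reasoning with probabilistic independence calls for ways to infer new independence statements from given ones. The best known tools for this task are the semi-graphoid rules [12]. Studený showed that these rules do not suffice [16], and that no finite system of rules does [17]. To prove his rules sound, he expressed conditional mutual information through the multiinformation function and checked that the terms of premises and consequents cancel. The implications that can be proved in this way are called structural [18,19]. They are a decidable part of probabilistic implication, which as a whole is undecidable [10].

For four variables, structural implication is captured by the semi-graphoid rules and five further rules $A3$ to $A7$ [18]. Computational results for four and five variables are found in [2,6,7]. For an arbitrary number of variables the known description is arithmetical: it asks for a linear identity. Explicit rules have been found family by family. In [4], rules $A3$ to $A7$ were extended to families $G3$ to $G7$. In [3], two generalizations $G2a$ and $G2b$ of the semi-graphoid rule were added, together with two rules $A8$ and $A9$. That paper asks whether $A8$ and $A9$ can be generalized, and whether the number of generalized rules that can be found with multiinformation is limited. Complete calculi are known for the related relational notion of independence [5,11], but they concern a different implication and go beyond rules on triplets.

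In this paper both questions are answered for rules whose variable sets may be repeated. The starting point is the observation that $A8$ and $A9$ then are instances of $G2a$. Next, a generalization $G2c$ of the semi-graphoid rule is stated, of which every rule found with multiinformation is an instance (Proposition 2). It therefore axiomatizes structural implication, without an arithmetical side condition. Finally, it is shown why the earlier rules cannot do the same. Their proofs keep few terms at a time, whereas a system of multiinformation rules that is complete for structural implication on $N$ variables needs proofs that keep $\Omega(2^N/N)$ terms. This bound is tight up to a constant factor (Proposition 5). Sound rules that cannot be proved by cancellation are not considered.

## 2. Preliminaries

### 2.1. Triplets and the semi-graphoid rule

Let $V$ be a set of $N$ random variables, each with finitely many values. Unions are written by concatenation. A *triplet* $\langle X,Y\mid Z\rangle$ consists of pairwise disjoint subsets of $V$ with $X$ and $Y$ non-empty, and expresses that $X$ and $Y$ are independent given $Z$. The *arguments* $X$ and $Y$ are taken to be unordered. A triplet is *elementary* if both arguments are singletons. The semi-graphoid rule has the forms

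$$A2:\quad \langle AB,C\mid D\rangle\leftrightarrow\langle A,C\mid BD\rangle\wedge\langle B,C\mid D\rangle,$$

$$A2':\quad \langle A,C\mid D\rangle\wedge\langle B,C\mid AD\rangle\leftrightarrow\langle A,C\mid BD\rangle\wedge\langle B,C\mid D\rangle .$$

The system of all rules in [3], that is, $A2$, $A2'$, $A3$ to $A9$, $G2a$, $G2b$ and $G3$ to $G7$, is denoted by $\mathcal R^+$. The rules whose form is needed are listed in Appendix B. Any rule may be given a shared conditioning set, such as $D$ above. This set is usually left out.

### 2.2. Multiinformation rules

The multiinformation function $M$ of a distribution satisfies

$$I(X;Y\mid Z)=M(XYZ)+M(Z)-M(XZ)-M(YZ).$$

This quantity is non-negative, and it is zero exactly if $\langle X,Y\mid Z\rangle$ holds [16]. Let $\delta_S$, $S\subseteq V$, be the unit vectors of $\mathbb R^{2^V}$. The *imset* of $t=\langle X,Y\mid Z\rangle$ is

$$u(t)=u(X,Y\mid Z)=\delta_{XYZ}+\delta_Z-\delta_{XZ}-\delta_{YZ},$$

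so that $I(X;Y\mid Z)=M\cdot u(t)$. The *terms* of a vector are the sets at which it is non-zero. With $\Delta(X\mid Z)=\delta_{XZ}-\delta_Z$ we have

$$u(X,Y\mid Z)=\Delta(X\mid YZ)-\Delta(X\mid Z).\tag{1}$$

Let $P$ and $Q$ be finite lists of triplets, in which a triplet may occur more than once. Then $P\leftrightarrow Q$ is a *multiinformation rule* if

$$\sum_{t\in P}u(t)=\sum_{t\in Q}u(t).$$

Such a rule is sound, since it equates two sums of non-negative quantities. These are the rules that the method of [3,16] finds, with integer weights allowed. All rules in $\mathcal R^+$ are of this kind.

A set of triplets *structurally implies* a triplet $t$ if some multiinformation rule has all of its left side in that set and has $t$ on its right side. This is the implication of [18,19], with denominators cleared. A rule system is *structurally complete over $V$* if it derives, from any set of triplets over $V$, all triplets that the set structurally implies.

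### 2.3. Instances with repeated sets

In [3,4] the symbols of a rule stand for non-empty, mutually disjoint sets. The cancellation of terms does not depend on this, and overlapping sets are customary for the related database dependencies [15].

For arbitrary $X,Y,Z\subseteq V$, define $u(X,Y\mid Z)$ by the formula above. The expression $\langle X,Y\mid Z\rangle$ is *trivial* if $X\subseteq Z$ or $Y\subseteq Z$, in which case its imset is zero. It is *proper* if $X\cap Y\subseteq Z$. A trivial expression is proper. A proper, non-trivial expression is read as the triplet $\langle X\setminus Z,Y\setminus Z\mid Z\rangle$, which has the same imset.

An *instance* of a rule is obtained by substituting subsets of $V$ for its symbols, such that all expressions become proper, and deleting the trivial ones. A rule system is applied through its instances, in either direction.

A substitution $\sigma$ preserves unions, so the linear map $\delta_S\mapsto\delta_{\sigma(S)}$ sends $u(t)$ to $u(\sigma(t))$. Every instance of a multiinformation rule therefore is a multiinformation rule. Moreover, an instance of an instance is an instance.

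**Example 1.** In rule $G2a$, substitute the sequence $(C,E,D,D,E)$ for $(C_1,\dots,C_5)$. An expression conditioned on $C_1\cdots C_{i-1}$ is trivial unless position $i$ is the first occurrence of its set. An expression conditioned on $C_{i+1}\cdots C_n$ is trivial unless position $i$ is the last occurrence. On the left side, the first occurrences give

$$\langle A,C\mid\emptyset\rangle,\quad\langle A,E\mid BC\rangle,\quad\langle A,D\mid CE\rangle,$$

and the last occurrences give

$$\langle B,C\mid ADE\rangle,\quad\langle B,D\mid E\rangle,\quad\langle B,E\mid A\rangle .$$

The right side is the same with $A$ and $B$ exchanged. This instance is rule $A8$.

## 3. A third generalization of rule $A2'$

Rules $G2a$ and $G2b$ condition each $C_i$ on the sets before it and on the sets after it. The rule in this section does so too, but moves through the sequence with two different step sizes. For integers $n,c\ge1$ and sets $C_1,\dots,C_n$, let

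$$L_i=C_{i-c}\,C_{i-2c}\cdots,\qquad L'_i=C_{i-(c+1)}\,C_{i-2(c+1)}\cdots,$$

$$R_i=C_{i+c}\,C_{i+2c}\cdots,\qquad R'_i=C_{i+(c+1)}\,C_{i+2(c+1)}\cdots,$$

where sets with an index outside $\{1,\dots,n\}$ are omitted.

**Proposition 1.** *Let $C_1,\dots,C_n$ be mutually disjoint sets of variables and let $c\ge1$. Then*

$$G2c:\quad\bigwedge_{i=1}^n\Big[\langle C_i,L'_i\mid L_i\rangle\wedge\langle C_i,R_i\mid R'_i\rangle\Big]\ \leftrightarrow\ \bigwedge_{i=1}^n\Big[\langle C_i,L_i\mid L'_i\rangle\wedge\langle C_i,R'_i\mid R_i\rangle\Big]$$

*is a multiinformation rule, and hence a sound rule of probabilistic independence.*

**Proof.** All expressions are proper. By (1), $u(X,Y\mid Z)-u(X,Z\mid Y)=\Delta(X\mid Y)-\Delta(X\mid Z)$. The imsets of the left side minus those of the right side thus add up to

$$\sum_i\big[\Delta(C_i\mid R_i)-\Delta(C_i\mid L_i)\big]-\sum_i\big[\Delta(C_i\mid R'_i)-\Delta(C_i\mid L'_i)\big].\tag{2}$$

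Consider a residue class modulo $c$, and let $S$ be the union of its sets. Over this class, both $\sum\Delta(C_i\mid L_i)$ and $\sum\Delta(C_i\mid R_i)$ telescope to $\delta_S-\delta_\emptyset$. So the first sum in (2) is zero. The same argument modulo $c+1$ applies to the second sum. □

For $n=3$ and $c=1$ the rule reads

$$\langle C_1,C_2\mid C_3\rangle\wedge\langle C_2,C_3\mid\emptyset\rangle\leftrightarrow\langle C_2,C_1\mid\emptyset\rangle\wedge\langle C_3,C_2\mid C_1\rangle,$$

which is $A2'$ with $A=C_3$, $B=C_1$ and $C=C_2$. As for the rules in [3], the two sides of $G2c$ are equal up to renaming: reversing the sequence exchanges them.

**Proposition 2.** *Let $P\leftrightarrow Q$ be a multiinformation rule over $V$ with $k\ge1$ triplets in total, counted with repetition. Then $P\leftrightarrow Q$ is an instance, in the sense of Section 2.3, of rule $G2c$ with $c=2k$ and $n=3c(c+1)$.*

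**Proof.** Call the residue classes modulo $c$ *rows* and the residue classes modulo $c+1$ *columns*. Then $L_i$ and $R_i$ are the unions of the earlier and the later sets in the row of $i$, and $L'_i$ and $R'_i$ are those in its column. Divide $\{1,\dots,n\}$ into three consecutive blocks of length $c(c+1)$. By the Chinese remainder theorem, every row meets every column exactly once in each block.

To each of the $k$ occurrences of a triplet $t=\langle X,Y\mid Z\rangle$ assign four *tracks*, each with a start set and an end set.

| Track | Start set | End set | If $t$ is in $P$ | If $t$ is in $Q$ |
|---|---|---|---|---|
| $t_1$ | $Z$ | $XZ$ | row | column |
| $t_2$ | $XYZ$ | $XYZ$ | row | column |
| $t_3$ | $YZ$ | $XYZ$ | column | row |
| $t_4$ | $XZ$ | $XZ$ | column | row |

Distinct tracks are given distinct rows or columns. This uses all $c$ rows and $c$ of the columns.

The sum of $\delta_S$ over the start sets of the rows, minus that sum over the start sets of the columns, equals $\sum_Pu(t)-\sum_Qu(t)=0$. Hence the rows can be matched with the used columns such that matched tracks have the same start set. Now substitute as follows.

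- In block 1, where two matched tracks meet, put their common start set.
- In block 2, where $t_1$ meets $t_3$, put $X$.
- In block 3, put $XZ$ where $t_1$ meets $t_4$, and put $XYZ$ where $t_2$ meets $t_3$.

All other $C_i$ are empty and yield only trivial expressions. Each track receives its start set in block 1, at most one set in block 2, and its end set in block 3. Its end set is the union of the sets that it received before.

Consider an index $i$ at which a set was put. In blocks 1 and 2, $C_i$ is contained in the end sets of its row and its column, so $C_i\subseteq R_i\cap R'_i$. In block 3, $R_i=R'_i=\emptyset$. All expressions involving $R_i$ and $R'_i$ thus are trivial.

In block 1 we have $L_i=L'_i=\emptyset$, and in block 3 we have $L_i=L'_i=C_i$. So the expressions involving $L_i$ and $L'_i$ are trivial in these blocks as well.

There remains one index in block 2 for each occurrence of a triplet $t$. If $t$ is in $P$, then $L_i=Z$ and $L'_i=YZ$. The left side receives $\langle X,YZ\mid Z\rangle$, which is $t$, and the right side receives the trivial expression $\langle X,Z\mid YZ\rangle$. If $t$ is in $Q$, then $L'_i=Z$ and $L_i=YZ$, and the roles of the two sides are exchanged.

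All expressions are therefore proper, and the instance is exactly $P\leftrightarrow Q$. □

**Corollary 1.** *Rule $G2c$, applied with repeated sets, is structurally complete over every finite set $V$. Every structural implication is obtained in a single application.* □

The overlaps in Proposition 2 can be traded for empty sets. Call $J\subseteq\{1,\dots,n\}$ *admissible* if all expressions of $G2c$ are proper when $C_i$ is one fixed variable for $i\in J$ and is empty otherwise. Take a symbol $E_J$ for each admissible $J$, and write $C_i=\bigcup_{J\ni i}E_J$. Properness can be checked variable by variable. The instances of $G2c$ thus are exactly the results of substituting mutually disjoint, possibly empty, sets for the $E_J$.

## 4. The width of complete rule systems

Repetition also strengthens the earlier rules. The next proposition is proved in Appendix A.

**Proposition 3.** *With repeated sets, rules $A8$, $A9$ and $G4$ are instances of $G2a$, and rule $G3$ is an instance of $G2b$.*

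It is natural to ask whether $\mathcal R^+$ becomes structurally complete as well. The size of a rule is no obstacle here, because a rule with many symbols can now be applied to few variables. A measure is therefore needed that substitution cannot increase.

The *signed imsets* of a multiinformation rule $P\leftrightarrow Q$ are $u(t)$ for $t$ in $P$ and $-u(t)$ for $t$ in $Q$. A *summation* of the rule is a rooted binary tree with one leaf for each signed imset, in which every inner node carries the sum of its two children. The root carries zero. The *width* of the rule is the least $w$ such that, in some summation, every node has at most $w$ terms. The name follows [1].

**Lemma 1.** *An instance of a multiinformation rule has no larger width than the rule itself. For $N\ge7$, every instance over $V$ of a rule in $\mathcal R^+$ has width at most $2N+2$.*

The proof is given in Appendix A. In the remainder of this section a rule is constructed that cannot be derived with rules of small width, as stated in Proposition 4. The proof uses Lemmas 2 to 4.

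The underlying graph is a variant of the cube-connected cycles [13]. The proof of Lemma 3 is the usual congestion argument for such networks [9], and the way in which it is used resembles the use of tangles in [14].

Let $r\ge2$ and $1\le d\le2^{r-1}$. Let $V$ consist of two single variables $A,B$ and a set $U$ of $d+r$ further variables. Identify each $K\subseteq U$ with its indicator vector $(x,y)\in\{0,1\}^d\times\{0,1\}^r$, and call $y$ the *address* of $K$. Fix a surjection $\pi:\{0,1\}^r\to\{1,\dots,d\}$ that does not depend on $y_1$, and let

$$\iota(y)=\min\big(\{i+1: y_i=1\}\cup\{r\}\big).$$

Then $\iota(y)\ge2$. Whether $\iota(y)\le i$, and if so its value, depends only on $y_1,\dots,y_{i-1}$.

Starting from $y=0$ and flipping $y_1$ and $y_{\iota(y)}$ in turn, one visits every address once and returns to $0$. This is the reflected Gray code [8, Section 7.2.1.1], and will be called the *address cycle*.

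Each line of the following table defines a *layer*. The flip in the second column divides the subsets of $U$ into pairs $\{K,Kv\}$ with $v\in U\setminus K$. Each such pair gives the triplet in the third column.

| Layer $j$ | Flip | Triplet of $\{K,Kv\}$ | $f_j(K)$ |
|---|---|---|---|
| 1 | $y_{\iota(y)}$ | $\langle A,v\mid K\rangle$ | $\delta_{AK}-\delta_K$ |
| 2 | $y_1$ | $\langle B,v\mid AK\rangle$ | $\delta_{ABK}-\delta_{AK}$ |
| 3 | $x_{\pi(y)}$ | $\langle A,v\mid BK\rangle$ | $\delta_{BK}-\delta_{ABK}$ |
| 4 | $y_1$ | $\langle B,v\mid K\rangle$ | $\delta_K-\delta_{BK}$ |

Let $T$ be the set of these $2^{N-1}$ triplets. Let $P_W$ consist of those in layers 1 and 2 with $|K|$ odd and those in layers 3 and 4 with $|K|$ even, and let $Q_W=T\setminus P_W$. Both sets are non-empty, since layers 2 and 4 use the same pairs. The rule of interest is

$$W:\quad P_W\leftrightarrow Q_W .$$

Put $s(t)=u(t)$ for $t\in P_W$ and $s(t)=-u(t)$ for $t\in Q_W$. By (1), the triplet $t$ of the pair $\{K,Kv\}$ in layer $j$ has

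$$s(t)=(-1)^{|K|}f_j(K)+(-1)^{|Kv|}f_j(Kv).\tag{3}$$

For $\lambda\in\mathbb R^T$, write $s(\lambda)=\sum_t\lambda_t\,s(t)$. Let $\lambda_j(K)$ be the coefficient of the triplet of layer $j$ whose pair contains $K$. If the four numbers $\lambda_j(K)$ are equal, their common value is the *value* of $\lambda$ at $K$. Otherwise $K$ is called *mixed*.

**Lemma 2.** *If $s(\lambda)$ has at most $w$ terms, then at most $w/2$ sets are mixed. Moreover, $s(\lambda)=0$ if and only if $\lambda$ is constant. In particular, $W$ is a multiinformation rule.*

**Proof.** By (3), $s(\lambda)=\sum_K(-1)^{|K|}\sum_j\lambda_j(K)f_j(K)$. Up to the sign $(-1)^{|K|}$, its coefficients at $AK$, $ABK$, $BK$ and $K$ are

$$\lambda_1(K)-\lambda_2(K),\quad\lambda_2(K)-\lambda_3(K),\quad\lambda_3(K)-\lambda_4(K),\quad\lambda_4(K)-\lambda_1(K).$$

They are all zero if $K$ is not mixed, and at least two are non-zero if $K$ is mixed. This proves the first claim, and shows that $s(\lambda)=0$ exactly if no set is mixed.

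Two non-mixed sets that form a pair in some layer have the same value. The pairs connect all subsets of $U$, because the address cycle reaches every address and $\pi$ is surjective. Hence no set is mixed exactly if $\lambda$ is constant. □

Say that $\lambda$ has *degree* $\alpha$ if it has value $\alpha$ at $(x,0)$ for more than two thirds of all $x\in\{0,1\}^d$. There is at most one such $\alpha$.

**Lemma 3.** *If $s(\lambda)$ has $w<2^d/3$ terms, then $\lambda$ has a degree.*

**Proof.** For each $i\le d$, fix an address $y$ with $\pi(y)=i$ and $y_1=1$. For $x,x'\in\{0,1\}^d$, walk from $(x,0)$ to $(x',0)$ by going once round the address cycle. At the address fixed for $i$, flip $x_i$ if $x_i\ne x'_i$. Every step of this walk is a pair of one of the layers.

Let $x$ and $x'$ be independent and uniformly distributed. At each address the walk visits at most two sets. Each of these takes a prescribed set of its first $d$ coordinates from $x'$ and the others from $x$, so these $d$ coordinates are uniformly distributed. A given set is therefore visited with probability at most $2\cdot2^{-d}$.

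By Lemma 2, the walk meets a mixed set with probability at most $w2^{-d}<1/3$. So for some $x$, the walks to more than two thirds of all $(x',0)$ avoid the mixed sets. At all these end points, $\lambda$ has the same value as at $(x,0)$. □

**Lemma 4.** *There is a function $h:2^V\to\mathbb R$ with $h\cdot u(t)=0$ for all $t\in T$, and $h\cdot u(t)>0$ for every other triplet $t$ over $V$.*

**Proof.** Let $\theta(y)=\sum_{i\ne\iota(y)}2^{r-i}y_i$, and consider raising $y_i$ from 0 to 1.

- If $i\ge\iota(y)$, then $\iota$ does not change. So $\theta$ stays the same for $i=\iota(y)$ and increases for $i>\iota(y)$.
- If $i<\iota(y)$, then $\iota$ remains larger than $i$. So $\theta$ gains $2^{r-i}$ at position $i$, is unchanged at earlier positions, and loses at most $2^{r-i}-1$ at later positions.

Thus $\theta$ increases by at least 1, except that it is unchanged for $i=\iota(y)$.

With $|x|=x_1+\dots+x_d$ and $\bar y=y_2+\dots+y_r$, define

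$$\varphi_1=2\theta(y)+|x|,\qquad\qquad\varphi_2=3\bar y+2|x|-x_{\pi(y)},$$

$$\varphi_3=2\theta(y)+2\bar y+|x|-x_{\pi(y)},\qquad\varphi_4=\bar y+2|x| .$$

Then $\varphi_1+\varphi_2=\varphi_3+\varphi_4$. Raising one coordinate from 0 to 1 changes these functions as follows.

| Coordinate | $\varphi_1$ | $\varphi_2$ | $\varphi_3$ | $\varphi_4$ |
|---|---|---|---|---|
| $x_i$ | $1$ | $\ge1$ | $0$ if $i=\pi(y)$, else $1$ | $2$ |
| $y_1$ | $\ge2$ | $0$ | $\ge2$ | $0$ |
| $y_i$, $i\ge2$ | $0$ if $i=\iota(y)$, else $\ge2$ | $\ge2$ | $\ge1$ | $1$ |

So $\varphi_j(Kv)-\varphi_j(K)$ is zero if $\{K,Kv\}$ is a pair of layer $j$, and is positive otherwise.

For $K\subseteq U$, put

$$h_0(K)=0,\quad h_0(AK)=\varphi_1(K),\quad h_0(BK)=\varphi_4(K),\quad h_0(ABK)=\varphi_1(K)+\varphi_2(K).$$

For a triplet $t$ of the form shown in layer $j$, with arbitrary $K$ and $v$, we get $h_0\cdot u(t)=\varphi_j(Kv)-\varphi_j(K)$. These are all the elementary triplets with exactly one argument in $\{A,B\}$.

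Next let $h_1(S)=\binom{|S\cap\{A,B\}|}{2}+\binom{|S\cap U|}{2}$. Then $h_1\cdot u(t)$ is 0 for the triplets just considered, and 1 for all other elementary triplets. For large $\Lambda$, the function $h=h_0+\Lambda h_1$ thus has the required property for all elementary triplets.

Finally, let $t=\langle X,Y\mid Z\rangle$ with $a\in X$ and distinct $b,b'\in Y$. By $A2$, $u(t)$ is a sum of imsets of elementary triplets, so $h\cdot u(t)\ge0$. The sum can be chosen to contain $u(a,b\mid Z)$ and $u(a,b'\mid bZ)$, and likewise with $b$ and $b'$ exchanged. If $h\cdot u(t)=0$, all four of these triplets are in $T$. There are two cases.

- If $a\in\{A,B\}$, then $b,b'\in U$, and $Z\cap U$ lies in two pairs of the same layer.
- If $a\in U$, then $\{b,b'\}=\{A,B\}$, and $\{Z,Za\}$ is a pair of all four layers.

Both cases are impossible, so $h\cdot u(t)>0$. □

**Proposition 4.** *Let $P\leftrightarrow Q$ be a multiinformation rule over $V$ of width less than $2^d/3$. If all triplets of $P$ are in $P_W$, then so are all triplets of $Q$.*

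**Proof.** With $h$ from Lemma 4, $\sum_Qh\cdot u(t)=\sum_Ph\cdot u(t)=0$. Hence all triplets of $Q$ are in $T$.

Take a summation in which every node has fewer than $2^d/3$ terms. Each leaf carries $\pm s(t)$ for some $t\in T$. Label it with the corresponding signed unit vector of $\mathbb R^T$, and label each inner node with the sum of the labels of its children. A node with label $\lambda$ then carries $s(\lambda)$. By Lemma 3, every label has a degree.

The label of a leaf has only one non-zero coefficient, so its degree is 0. If both children of a node have degree 0, then the label of the node has value 0 at more than one third of the sets $(x,0)$. Its degree must then be 0 as well. By induction, the label $\lambda$ of the root has degree 0.

Since $s(\lambda)=0$, this label is constant by Lemma 2, and hence $\lambda=0$. A triplet $t\in Q_W$ does not occur in $P$, and each of its occurrences in $Q$ adds 1 to $\lambda_t$. So it does not occur in $Q$ either. □

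Let $w(N)$ be the least $w$ for which the multiinformation rules of width at most $w$ are structurally complete over $N$ variables.

**Proposition 5.** *For all $N\ge6$,*

$$\frac{2^N}{48N}<w(N)\le\frac{24\cdot2^N}{N}.$$

**Proof.** Let $m=N-2$, $r=\lceil\log_2m\rceil+1$ and $d=m-r$. Then $1\le d\le2^{r-1}$ and $2^r<4m$. The set $P_W$ structurally implies every triplet of $Q_W$. By Proposition 4, rules of width less than $2^d/3$ derive none of these triplets. Hence

$$w(N)\ge\frac{2^d}{3}>\frac{2^m}{12m}>\frac{2^N}{48N}.$$

The upper bound is proved in Appendix A. □

For $N\ge15$ we have $2^N/(48N)>2N+2$, so Lemma 1 gives the following.

**Corollary 2.** *For $N\ge15$, the system $\mathcal R^+$ is not structurally complete over $N$ variables, even with repeated sets.* □

Proposition 5 also shows that two features of $G2c$ are needed. First, the step size must be unbounded. Add the four imsets for each $i$, and then add the results in order of $i$. The partial sums of (2) have at most four terms for each of the $2c+1$ residue classes, so the width is at most $8c+8$. Completeness over $N$ variables thus requires step sizes of order at least $2^N/N$.

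Second, Corollary 1 fails for large $N$ if the $C_i$ must be non-empty and mutually disjoint. Such an instance has at most $4N$ triplets, and hence width at most $16N$.

## 5. Conclusions and future research

In this paper rules of probabilistic independence were studied with repeated variable sets. In this setting both questions of [3] have an answer. Rules $A8$ and $A9$ are instances of $G2a$, and the single generalized rule $G2c$ contains all rules that can be found with multiinformation. The earlier rules remain incomplete, since multiinformation rules need width $\Theta(2^N/N)$ to capture structural implication on $N$ variables. Rule $G2c$ does not give a faster decision method, because the proof of Proposition 2 finds the substitution from a given linear identity.

One open question is the least $N$ for which $\mathcal R^+$ with repeated sets is structurally incomplete. Another is whether a structurally complete family can be stated with elementary triplets only, such that no member follows from sound rules with fewer premises.

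## Appendix A. Remaining proofs

### Proposition 3

As in Example 1, only the first and the last occurrence of a set contribute. The parity of their positions determines the form of the triplets. Rule $A8$ was obtained in that example.

For $A9$, substitute $(C,E,D,D,E,C,D)$ in $G2a$. The first occurrences give the same triplets as in Example 1. The last occurrences, at positions 5, 6 and 7, give $\langle B,E\mid ACD\rangle$, $\langle B,C\mid D\rangle$ and $\langle B,D\mid A\rangle$ on the left. The right side follows by exchanging $A$ and $B$.

For $G4$, substitute $(\emptyset,C_1,C_1,\emptyset,C_2,C_2,\dots)$ in $G2a$. For odd $i$, the first occurrence of $C_i$ is at an even position and the last at an odd position. This gives $\langle A,C_i\mid BC_{<i}\rangle$ and $\langle B,C_i\mid AC_{>i}\rangle$ on the left. For even $i$ the parities are reversed, giving $\langle A,C_i\mid C_{<i}\rangle$ and $\langle B,C_i\mid C_{>i}\rangle$. The right side again follows by exchanging $A$ and $B$.

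For $G3$, in the notation of Appendix B, substitute $(E_1,E_1,\emptyset,E_2,E_2,\emptyset,\dots)$ in $G2b$. For odd $i$, the first occurrence of $E_i$ is at an odd position and the last at an even position. These select the triplets of $G2b$ with argument $A$, which are those of $G3$. For even $i$ the parities are reversed, and the triplets with argument $B$ are selected. □

### Lemma 1

Apply the map $\delta_S\mapsto\delta_{\sigma(S)}$ to every node of a summation. This does not increase the number of terms, and leaves that become zero can be removed. This proves the first claim. Adding a shared conditioning set does not affect any of the counts below.

Rules $A2$, $A2'$ and $A3$ to $A7$ have at most four symbols besides the shared set, so their width is at most 16. By Proposition 3, it remains to treat five families.

In the first four families, the triplets are paired, one from each side. The two signed imsets of a pair add up to a difference of two vectors $g$ with at most four terms each. These differences telescope, so adding the pairs in order gives width at most 8.

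*Rule $G2a$.* With $g(K)=\delta_{AK}-\delta_{BK}$,

$$u(A,C\mid K)-u(B,C\mid K)=u(A,C\mid BK)-u(B,C\mid AK)=g(KC)-g(K).$$

Take first the pairs conditioned on $C_{<i}$, for $i=1,\dots,n$, and then those conditioned on $C_{>i}$, for $i=1,\dots,n$. Each partial sum has the form $g(K)-g(\emptyset)$.

*Rule $G2b$.* With $g(K)=u(A,B\mid K)$,

$$u(A,C\mid BK)-u(A,C\mid K)=u(B,C\mid AK)-u(B,C\mid K)=g(KC)-g(K).$$

In the same order, each partial sum has the form $g(\emptyset)-g(K)$.

*Rule $G5$.* With $g_i=u(A_i,A_{i+1}\mid\emptyset)$,

$$u(A_i,A_{i+1}\mid A_{i+2})-u(A_{i+1},A_{i+2}\mid A_i)=g_i-g_{i+1}.$$

*Rule $G6$.* With $g_i=\Delta(A\mid B_i\cdots B_{i+c-1})$,

$$u(A,B_i\mid B_{i+1}\cdots B_{i+c})-u(A,B_{i+c}\mid B_i\cdots B_{i+c-1})=g_i-g_{i+1}.$$

*Rule $G7$.* Let $[i,\ell]=A_i\cdots A_{i+\ell-1}$ be the cyclic interval of length $\ell$ that starts at $i$, and let $g_i=\sum_{\ell=0}^n(-1)^\ell\delta_{[i,\ell]}$. For each $i$, first add the triplets $\langle A_i,A_{i+k}\mid\cdots\rangle$ with $k$ odd. This involves only intervals that start at $i$ or $i+1$, and gives

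$$(-1)^i\big(g_i+g_{i+1}+\delta_{[0,n+1]}-\delta_\emptyset\big).$$

Adding these vectors for $i=0,\dots,j$ leaves only intervals that start at $0$ or $j+1$. After substitution, the intervals with a common start form a chain of subsets of $V$, which has at most $N+1$ members. So every node has at most $2N+2$ terms. □

### The upper bound in Proposition 5

Let $P\leftrightarrow Q$ be a multiinformation rule. It suffices to derive $Q$ from $P$ with rules of the stated width. Rule $A2$ has width 4. It splits any triplet into elementary triplets with the same sum of imsets, and it reassembles them. We may therefore assume that all triplets are elementary.

Let $t$ be in $Q$ but not in $P$. There is a rational vector $\lambda$, indexed by the elementary triplets, with

$$\sum_e\lambda_e\,u(e)=0,\qquad\lambda_t<0,\qquad\lambda_e\le0\ \text{ for }e\notin P.$$

Choose one with minimal support $\Sigma$. The imsets of $\Sigma\setminus\{t\}$ are linearly independent. Otherwise a multiple of a relation among them could be added to $\lambda$ until a first coefficient vanishes, without reversing any sign.

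Scaled to integers, $\lambda$ is a multiinformation rule that derives $t$ from $P$. In its summation, first add the copies of each triplet, which gives four terms. Then add the results one by one, in an order that is constructed next.

For a subcube $F=\{S:K\subseteq S\subseteq K'\}$ of dimension $k=|K'\setminus K|$, let $\Sigma_F$ consist of the triplets of $\Sigma$ whose four terms lie in $F$. Their imsets have coefficient sum zero, so they span a space of dimension at most $2^k-1$. Hence $|\Sigma_F|\le2^k$.

We claim that $\Sigma_F$ can be listed such that, for every cut of the list, at most

$$b_k=\sum_{i=2}^k\frac{2^{i+3}}{i}$$

sets occur as terms both before and after the cut. For $k\le1$ the list is empty.

For $k\ge2$, each triplet of $\Sigma_F$ has both arguments in $K'\setminus K$. So some $v\in K'\setminus K$ is an argument of at most $2^{k+1}/k$ of them. List these triplets first; together they have at most $2^{k+3}/k$ terms. Each remaining triplet lies in the subcube $F_0$ of sets without $v$ or in the subcube $F_1$ of sets with $v$. Append the lists of $\Sigma_{F_0}$ and $\Sigma_{F_1}$ given by induction. These two lists have no terms in common, and a cut splits at most one of them. This gives the bound $2^{k+3}/k+b_{k-1}=b_k$ and proves the claim.

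Now take $F=2^V$. The total sum is zero, so every term of a partial sum occurs on both sides of the cut. The width thus is at most $\max(4,b_N)$. Finally, $\sum_{i\le N}2^i/i\le3\cdot2^N/N$. This is checked directly for $N\le3$, and follows by induction for $N\ge4$ because then $3/(2N-2)\le2/N$. Hence $b_N\le24\cdot2^N/N$. □

## Appendix B. Rules from $\mathcal R^+$

The rules below are taken from [3,4]. Write $C_{<i}=C_1\cdots C_{i-1}$ and $C_{>i}=C_{i+1}\cdots C_n$, and similarly for $E$. Each side of a rule is the conjunction over all $i$ of the triplets in the table.

| Rule | $i$ | Left side | Right side |
|---|---|---|---|
| $G2a$ | odd | $\langle A,C_i\mid C_{<i}\rangle$, $\langle B,C_i\mid AC_{>i}\rangle$ | $\langle B,C_i\mid C_{<i}\rangle$, $\langle A,C_i\mid BC_{>i}\rangle$ |
| | even | $\langle A,C_i\mid BC_{<i}\rangle$, $\langle B,C_i\mid C_{>i}\rangle$ | $\langle B,C_i\mid AC_{<i}\rangle$, $\langle A,C_i\mid C_{>i}\rangle$ |
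| $G2b$ | odd | $\langle A,C_i\mid C_{<i}\rangle$, $\langle B,C_i\mid AC_{>i}\rangle$ | $\langle A,C_i\mid BC_{<i}\rangle$, $\langle B,C_i\mid C_{>i}\rangle$ |
| | even | $\langle B,C_i\mid C_{<i}\rangle$, $\langle A,C_i\mid BC_{>i}\rangle$ | $\langle B,C_i\mid AC_{<i}\rangle$, $\langle A,C_i\mid C_{>i}\rangle$ |
| $G3$ | odd | $\langle A,E_i\mid E_{<i}\rangle$, $\langle A,E_i\mid BE_{>i}\rangle$ | $\langle A,E_i\mid BE_{<i}\rangle$, $\langle A,E_i\mid E_{>i}\rangle$ |
| | even | $\langle B,E_i\mid E_{<i}\rangle$, $\langle B,E_i\mid AE_{>i}\rangle$ | $\langle B,E_i\mid AE_{<i}\rangle$, $\langle B,E_i\mid E_{>i}\rangle$ |
| $G4$ | odd | $\langle A,C_i\mid BC_{<i}\rangle$, $\langle B,C_i\mid AC_{>i}\rangle$ | $\langle B,C_i\mid AC_{<i}\rangle$, $\langle A,C_i\mid BC_{>i}\rangle$ |
| | even | $\langle A,C_i\mid C_{<i}\rangle$, $\langle B,C_i\mid C_{>i}\rangle$ | $\langle B,C_i\mid C_{<i}\rangle$, $\langle A,C_i\mid C_{>i}\rangle$ |

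In $G3$, the sequence $(E_1,\dots,E_{2n})$ is $(C_1,D_n,C_2,D_{n-1},\dots,C_n,D_1)$ in the notation of [3]. In $G4$, $n$ is even.

In the next three rules, indices range over $\{0,\dots,n\}$ and are taken modulo $n+1$. In $G6$, $0\le c\le n$, and in $G7$, $n$ is odd.

$$G5:\ \bigwedge_i\langle A_i,A_{i+1}\mid A_{i+2}\rangle\leftrightarrow\bigwedge_i\langle A_i,A_{i+1}\mid A_{i-1}\rangle$$

$$G6:\ \bigwedge_i\langle A,B_i\mid B_{i+1}\cdots B_{i+c}\rangle\leftrightarrow\bigwedge_i\langle A,B_i\mid B_{i-c}\cdots B_{i-1}\rangle$$

$$G7:\ \bigwedge_{i\text{ even},\,k\text{ odd}}\langle A_i,A_{i+k}\mid A_{i+1}\cdots A_{i+k-1}\rangle\leftrightarrow\bigwedge_{i\text{ odd},\,k\text{ odd}}\langle A_i,A_{i+k}\mid A_{i+1}\cdots A_{i+k-1}\rangle$$

The left sides of $A8$ and $A9$ are given below. Their right sides are obtained by exchanging $A$ and $B$.

$$A8:\ \langle A,C\mid\emptyset\rangle\wedge\langle A,D\mid CE\rangle\wedge\langle A,E\mid BC\rangle\wedge\langle B,C\mid ADE\rangle\wedge\langle B,D\mid E\rangle\wedge\langle B,E\mid A\rangle$$

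$$A9:\ \langle A,C\mid\emptyset\rangle\wedge\langle A,D\mid CE\rangle\wedge\langle A,E\mid BC\rangle\wedge\langle B,C\mid D\rangle\wedge\langle B,D\mid A\rangle\wedge\langle B,E\mid ACD\rangle$$

## References

[1] E. Ben-Sasson, A. Wigderson, Short proofs are narrow – resolution made simple, J. ACM 48 (2001) 149–169.

[2] T. Boege, J.H. Bolt, M. Studený, Self-adhesivity in lattices of abstract conditional independence models, arXiv:2402.14053, 2024.

[3] J.H. Bolt, Two generalizations of the semi-graphoid rule of probabilistic independence and more, Int. J. Approx. Reason. 161 (2023) 108985.

[4] J.H. Bolt, L.C. van der Gaag, Generalized rules of probabilistic independence, in: Symbolic and Quantitative Approaches to Reasoning with Uncertainty, Springer, 2021, pp. 590–602.

[5] M. Hannula, J. Kontinen, A finite axiomatization of conditional independence and inclusion dependencies, Inf. Comput. 249 (2016) 121–137.

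[6] R. Hemmecke, J. Morton, A. Shiu, B. Sturmfels, O. Wienand, Three counter-examples on semi-graphoids, Comb. Probab. Comput. 17 (2008) 239–257.

[7] T. Kashimura, T. Sei, A. Takemura, K. Tanaka, Cones of elementary imsets and supermodular functions: a review and some new results, arXiv:1109.2408, 2011.

[8] D.E. Knuth, The Art of Computer Programming, vol. 4A, Addison-Wesley, 2011.

[9] F.T. Leighton, Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes, Morgan Kaufmann, 1992.

[10] C.T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Trans. Inf. Theory 69 (2023) 3493–3510.

[11] P. Naumov, B. Nicholls, R.E. axiomatization of conditional independence, arXiv:1310.6430, 2013.

[12] J. Pearl, Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference, Morgan Kaufmann, 1988.

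[13] F.P. Preparata, J. Vuillemin, The cube-connected cycles: a versatile network for parallel computation, Commun. ACM 24 (1981) 300–309.

[14] N. Robertson, P.D. Seymour, Graph minors. X. Obstructions to tree-decomposition, J. Comb. Theory, Ser. B 52 (1991) 153–190.

[15] Y. Sagiv, S.F. Walecka, Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies, J. ACM 29 (1982) 103–117.

[16] M. Studený, Multiinformation and the problem of characterization of conditional independence relations, Probl. Control Inf. Theory 18 (1989) 3–16.

[17] M. Studený, Conditional independence relations have no finite complete characterization, in: Transactions of the 11th Prague Conference, vol. B, Kluwer, 1992, pp. 377–396.

[18] M. Studený, Structural semigraphoids, Int. J. Gen. Syst. 22 (1994) 207–217.

[19] M. Studený, Probabilistic Conditional Independence Structures, Springer, 2005.
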